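# The Price of a Continuous Microchoice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Microchoice bound of Langford and Blum charges a learning algorithm $\ln|C_i|$ for each choice from a finite set $C_i$. They asked for a natural bound in the continuous case. We determine the charge when each continuous step exactly maximizes a weighted empirical score over a class of VC dimension at most $V_i$, with ties broken by a fixed order. Later choice sets and the final hypothesis may depend arbitrarily on the exact earlier choices. To leading order, such a step costs $V_i\ln(V/V_i)$, where $V$ is the sum of the dimensions along the path taken. This charge does not grow with the sample size, and it enters the agnostic bound with the same constant as a discrete charge. We give two matching constructions for every sequence of dimensions. The first attains the leading term, including its constant, as the sample size grows. The second fits only real thresholds and attains the bound within a constant factor at every sample size where it is nontrivial.

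## 1 Introduction

A learning algorithm that makes a sequence of finite choices can certify its own accuracy. It adds up the logarithms of the sizes of its choice sets to get a number $K$, and on $m$ examples it overfits by at most about $\sqrt{K/2m}$ [LB03]. Nothing needs to be known about how one choice influences the next.

Many algorithms also fit real parameters. Here it is tempting to replace $\ln|C_i|$ by the VC dimension $V_i$ of the choice set. However, a fitted parameter records fine details of the sample, and later steps may exploit them. Counting the behaviors of each choice set on the data is safe, but costs about $V_i\ln(m/V_i)$ per step. Which charge is correct?

We show that neither is. Call a step *greedy* if it exactly maximizes a weighted empirical score over a VC class, breaking ties by a fixed order. Call it *free* if it chooses from a finite set by any rule. For a path made of such steps, let

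$$V=\sum_{i\text{ greedy}}V_i,\qquad K=\sum_{i\text{ free}}\ln|C_i|+\sum_{i\text{ greedy}}V_i\ln\frac{V}{V_i}. \tag{1}$$

We prove that with probability $1-\delta$, true error exceeds empirical error by at most

$$\sqrt{\frac{K}{2m}}+O\left(\sqrt{\frac{V+\ln(2/\delta)}{m}}+\frac Km\right).$$

We also prove that, for every sequence of dimensions and all large $m$, some algorithm with only greedy steps overfits by at least $\sqrt{K/2m}-O(\sqrt{V/m})$ in expectation. For instance, the worst case for $d$ one-dimensional greedy choices is $(1+o(1))\sqrt{d\ln d/2m}$ when first $m$ and then $d$ tends to infinity. Each of these choices costs as much as a choice among $d$ alternatives.

Section 2 recalls the discrete bound and motivates (1). Section 3 proves the upper bound and shows why some of its restrictions are needed. Section 4 gives the two lower bounds, and Sections 5 and 6 place the results in context.

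Self bounding algorithms originate with Freund [Fre98]. The closest bounds we know for adaptive choices from infinite classes are those of Cummings et al. [CLNRW16] and of Steinke and Zakynthinou [SZ20]. Both pay a logarithm of the sample size.

## 2 Review of the Discrete Bound

The algorithm receives $m$ labeled examples $z^m=(z_1,\dots,z_m)$, drawn independently from a distribution $P$. For $z=(x,y)$, let $\ell_h(z)$ indicate that $h(x)\ne y$. The true error $E_P(h)$ and the empirical error $E(h,z^m)$ are the means of $\ell_h$ under $P$ and over the sample. For the hypothesis $h$ that is output, write

$$\Delta=E_P(h)-E(h,z^m).$$

The algorithm is described by a *choice tree*, fixed before the sample is drawn. An internal node $v$ has a choice set $C_v$ and one child for each choice. Every run ends at a leaf, which holds a hypothesis. We condition on any internal randomness, and we assume that the quantities considered are measurable.

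**Theorem 2.1** *(Agnostic Microchoice Theorem [LB03]) Suppose all choice sets are finite, and let $C_1,\dots,C_d$ be those on the path taken. With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac1{2m}\Big(\ln\frac1\delta+\sum_{i=1}^d\ln|C_i|\Big)}.$$

We need one fact about VC dimension.

**Theorem 2.2** *(Covering Theorem [Hau95]) Let $C$ be a class of $\{0,1\}$-valued predicates of VC dimension at most $V\ge1$. For any finitely supported distribution and any $u\in(0,1]$, there is a subclass $R$ with*

$$|R|\le e(V+1)(2e/u)^V\le(4e^2/u)^V$$

*such that each member of $C$ disagrees with some member of $R$ with probability at most $u$.*

### 2.1 A Motivating Calculation

Suppose we describe the $i$-th choice correctly on all but a fraction $u_i$ of the examples. By Theorem 2.2 this costs about $V_i\ln(1/u_i)$. To describe all the choices correctly on most examples, we need $\sum_i u_i$ to be at most a constant. Thus the steps share a supply of resolution, much as they share a supply of confidence. The cheapest division makes $u_i$ proportional to $V_i$, which gives (1).

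This is only a motivation. Two choices with the same description can lead to unrelated subtrees, so their final hypotheses need not be close. What rescues the calculation is that a greedy step compares two choices using only the examples on which they disagree.

## 3 The Continuous Microchoice Bound

We allow two kinds of internal node.

- At a **free node**, $C_v$ is finite and the choice is an arbitrary function of the sample.
- At a **greedy node**, each $c\in C_v$ specifies a predicate $c(z)\in\{0,1\}$. These predicates have VC dimension at most $V_v$, a positive integer. The node also carries a real weight function $w_v$, a real penalty function $\rho_v$, and a total order on $C_v$. The algorithm takes the first maximizer, in that order, of
$$\sum_{j=1}^m w_v(z_j)\,c(z_j)-\rho_v(c).$$
We assume that a first maximizer exists.

Minimizing a weighted or regularized empirical error over a VC class is a greedy step, provided ties are broken in this way. Everything attached to a node may depend arbitrarily on the choices above it. The quantities $V$ and $K$ in (1) refer to the path taken, so the algorithm can compute them.

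### 3.1 Splitting Confidence Among Boxes

Fix $m$ pairs of examples $(z_j^+,z_j^-)$. A sign vector $\sigma\in\{\pm1\}^m$ selects the sample $(z_j^{\sigma_j})_j$, and hence a path. Fix a set $\Sigma$ of sign vectors. Their paths visit finitely many nodes.

At each greedy node $v$ among these, fix a finite set $R_v\subseteq C_v$ of *references* and a map $\pi_v:C_v\to R_v$. If greedy steps chose only references, the path of $\sigma$ would have Microchoice weight

$$\mu(\sigma)=\prod_{v\text{ free}}\frac1{|C_v|}\prod_{v\text{ greedy}}\frac1{|R_v|}.$$

For a choice $c$ at a greedy node $v$, define $x_c\in\mathbb R^m$ by

$$x_c(j)=w_v(z_j^+)c(z_j^+)-w_v(z_j^-)c(z_j^-).$$

The score of $c$ is $\frac12\langle\sigma,x_c\rangle$ plus a term independent of $\sigma$.

Now follow the path of $\sigma$. At the first greedy node whose choice $c$ satisfies $x_c(j)\ne x_{\pi_v(c)}(j)$, let $f_j(\sigma)$ be the sign of $x_c(j)-x_{\pi_v(c)}(j)$. If there is no such node, let $f_j(\sigma)=0$.

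The next lemma considers bets $g_j$ on the signs $\sigma_j$, placed after seeing the exact path. If we bet against $f$ on its support, we may bet as we like elsewhere and pay only for the references.

**Lemma 3.1** *(Box Lemma) For $\sigma\in\Sigma$, let $g(\sigma)\in[-1,1]^m$ depend only on the path of $\sigma$. Suppose $g_j(\sigma)=-f_j(\sigma)$ whenever $f_j(\sigma)\neq0$. Then for every $t\in[0,1]$,*

$$2^{-m}\sum_{\sigma\in\Sigma}\mu(\sigma)\prod_{j=1}^m\big(1+t\sigma_jg_j(\sigma)\big)\le1.$$

**Proof.** Put $p_j(\sigma)=(1+tg_j(\sigma))/2$. Let $B_\sigma\subseteq[0,1)^m$ be the box whose $j$-th side is $[0,p_j(\sigma))$ if $\sigma_j=1$ and $[p_j(\sigma),1)$ otherwise. Its volume is $2^{-m}\prod_j(1+t\sigma_jg_j(\sigma))$.

Independently at each node, guess a uniformly random choice if the node is free, and a uniformly random reference if it is greedy. Say that $\sigma$ is *guessed* if all the free choices and all the references $\pi_v(c)$ on its path match the guesses. This has probability $\mu(\sigma)$. We show that distinct guessed vectors $\sigma,\sigma'$ have disjoint boxes. The guessed boxes then have total volume at most 1, and averaging over the guesses proves the lemma.

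It suffices to find a coordinate $j$ such that, possibly after exchanging $\sigma$ and $\sigma'$,

$$\sigma_j=1,\qquad\sigma'_j=-1,\qquad g_j(\sigma)\le g_j(\sigma'). \tag{2}$$

If the two paths coincide, any coordinate where the signs differ will do.

Otherwise the paths part at a node $v$, with choices $c\ne c'$. Since both vectors are guessed, $v$ is greedy and the two choices have the same reference $r$. Under $\sigma$ the choice $c$ scores at least as much as $c'$, and under $\sigma'$ the reverse holds. These comparisons cannot both be ties, because the order is fixed. Adding them gives

$$\langle\sigma-\sigma',\,x_c-x_{c'}\rangle>0.$$

Possibly after exchanging the two vectors, some $j$ therefore has $\sigma_j=1$, $\sigma'_j=-1$ and $x_c(j)>x_{c'}(j)$.

If $f_j$ was set above $v$, then $g_j(\sigma)=g_j(\sigma')$. If not, at least one of the following holds:

- $x_c(j)>x_r(j)$, in which case $g_j(\sigma)=-1$;
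- $x_{c'}(j)<x_r(j)$, in which case $g_j(\sigma')=1$.

Each case gives (2). ∎

### 3.2 Refining the References

The forced bets leave a remainder on the support of $f$. We handle it by applying the lemma again with finer references. Each repetition doubles our bound on the entries of the remainder, but divides our bound on its support by 16.

**Lemma 3.2** *Let $V_0,K_0\ge0$ be integers, $\eta\in(0,1/4]$ and $\epsilon\in(0,1/16]$. Put $A=K_0+V_0(5+2\ln(1/\eta))$. Then*

$$\Pr\big[V=V_0,\ K\le K_0,\ \Delta\ge\epsilon\big]\le\exp\big(A-2m\epsilon^2(1-544\eta-65\epsilon)\big).$$

**Proof.** Put $\lambda=4\epsilon$. Fix the pairs, and let $\Sigma$ consist of the sign vectors whose paths have $V=V_0$ and $K\le K_0$. Norms below are Euclidean.

*References.* At level $k=0,1,\dots$, choose the references of a greedy node $v$ by Theorem 2.2. Use the uniform distribution on the $2m$ examples and $u=\eta^216^{-k}V_v/V_0$, and map each choice to a nearest reference. Let $\mu_k$ and $f^k$ be the resulting weight and sign vector, and let $J_k$ be the support of $f^k$. Summing along the path of any $\sigma\in\Sigma$ gives

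$$|J_k|\le2\eta^216^{-k}m,\qquad \ln\frac1{\mu_k(\sigma)}\le A_k:=K_0+V_0\Big(3.4+2\ln\frac1\eta+k\ln16\Big).$$

*Decomposition.* Let $h$ be the output under $\sigma$, and put $a_j=\ell_h(z_j^-)-\ell_h(z_j^+)$. Starting with $a^0=a$, define

$$g^k_j=\begin{cases}-2^kf^k_j&j\in J_k,\\ a^k_j&j\notin J_k,\end{cases}\qquad a^{k+1}=a^k-g^k.$$

These vectors depend only on the path. By induction, $a^k$ and $g^k$ have entries of magnitude at most $2^k$, and $a^{k+1}$ is supported on $J_k$. So Lemma 3.1 applies to $2^{-k}g^k$ at level $k$. For $k\ge1$, the support of $g^k$ lies in $J_{k-1}\cup J_k$. Hence

$$\|g^0\|^2\le\min\{m,\ \|a\|^2+2\eta^2m\},\qquad\|g^k\|^2\le34\eta^24^{-k}m\quad(k\ge1). \tag{3}$$

Let $L\ge0$ be the least integer with $4^{-L}\le8\lambda/\eta$. Then $a=g^0+\dots+g^L+a^{L+1}$, and

$$\lambda|\langle\sigma,a^{L+1}\rangle|\le4\lambda\eta^28^{-L}m\le32\eta\lambda^2m. \tag{4}$$

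*Combining the levels.* Put $\theta_k=\eta2^{-k}$ for $1\le k\le L$, and $\theta_0=1-\sum_{k=1}^L\theta_k\ge1-\eta$. Let $t_k=2^k\lambda/\theta_k$. Then $t_0\le1/3$, and the minimality of $L$ gives $t_k<1/2$ for $1\le k\le L$. Define

$$Y_0=\lambda\langle\sigma,g^0\rangle-\frac{\lambda^2\|g^0\|^2}{2(\theta_0-\lambda)},\qquad Y_k=\lambda\langle\sigma,g^k\rangle-\frac{\lambda^2\|g^k\|^2}{\theta_k}\quad(k\ge1).$$

For $|x|\le t<1$ we have $\ln(1+x)\ge x-x^2/(2(1-t))$. Lemma 3.1 with $t=t_k$ therefore gives $\mathbf E_\sigma[1_\Sigma\, e^{Y_k/\theta_k}]\le e^{A_k}$ for uniform $\sigma$. Hölder's inequality and $\sum_k k\theta_k\le2\eta\le1/2$ yield

$$\mathbf E_\sigma\big[1_\Sigma\, e^{Y_0+\dots+Y_L}\big]\le e^{\sum_k\theta_kA_k}\le e^A.$$

By (3) and $1/(\theta_0-\lambda)\le1+2(\eta+\lambda)$, the term subtracted in $Y_0$ is at most $\lambda^2\|a\|^2/2+(2\eta+\lambda)\lambda^2m$. The terms subtracted in the other $Y_k$ total at most $34\eta\lambda^2m$. Together with (4), this gives

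$$\mathbf E_\sigma\Big[1_\Sigma\, e^{\lambda\langle\sigma,a\rangle-\lambda^2\|a\|^2/2}\Big]\le e^{A+(68\eta+\lambda)\lambda^2m}=e^{A+2m\epsilon^2(544\eta+32\epsilon)}. \tag{5}$$

*Removing the unused examples.* Now draw all $2m$ examples independently from $P$. The selected examples $z_j$ and the unused examples $z'_j$ form independent samples, and $\sigma_ja_j=\ell_h(z'_j)-\ell_h(z_j)$. For $|x|\le\lambda\le1/4$,

$$\big|\ln(1+x)-x+x^2/2\big|\le\lambda^3/2.$$

Condition on $z^m$ and put $e_j=E_P(h)-\ell_h(z_j)$. Using the last inequality twice,

$$\mathbf E_{z'_j}\,e^{\lambda\sigma_ja_j-\lambda^2a_j^2/2}\ \ge\ e^{-\lambda^3/2}(1+\lambda e_j)\ \ge\ e^{\lambda e_j-\lambda^2e_j^2/2-\lambda^3}.$$

The numbers $e_j$ have mean $\Delta$ and mean square at most $\Delta^2+1/4$. The product over $j$ is thus at least

$$\exp\big(m(\lambda\Delta-\lambda^2\Delta^2/2-\lambda^2/8-\lambda^3)\big).$$

This increases with $\Delta$ for $\Delta\le1$. When $\Delta\ge\epsilon$, it is at least $\exp(2m\epsilon^2(1-33\epsilon))$. Averaging (5) over the pairs and applying Markov's inequality completes the proof. ∎

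It remains to divide the confidence among the possible values of $V$ and $K$.

**Theorem 3.3** *(Continuous Microchoice Theorem) There is an absolute constant $C$ such that, for every tree of free and greedy nodes, every $P$, every $m$ and every $\delta\in(0,1)$,*

$$\Pr_{z^m\sim P^m}\left[\Delta>\sqrt{\frac K{2m}}+C\left(\sqrt{\frac{V+\ln(2/\delta)}m}+\frac Km\right)\right]\le\delta.$$

**Proof.** Give the event $\{V=V_0,\ \lceil K\rceil=K_0\}$ the confidence

$$\delta'=\frac{\delta}{(V_0+1)(V_0+2)(K_0+1)(K_0+2)}.$$

These shares sum to $\delta$. Put

$$b=V_0+1+\ln\frac1\delta,\qquad\eta=\frac1{4352}\sqrt{\frac b{K_0+b}}.$$

Both $V_0\ln(1/\eta)$ and $\ln(1/\delta')$ are $O(b+\sqrt{bK_0})$. So for an absolute constant $C_1\ge1$,

$$A+\ln\frac1{\delta'}\le2m\epsilon_0^2,\qquad\text{where }\ \epsilon_0=\frac{\sqrt{K_0}+C_1\sqrt b}{\sqrt{2m}}.$$

If $\epsilon_0>1/1040$, the claimed bound on $\Delta$ exceeds 1 on this event once $C$ is large enough.

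Otherwise let $x=544\eta+130\epsilon_0\le1/4$ and $\epsilon=(1+x)\epsilon_0$. Then

$$\epsilon^2(1-544\eta-65\epsilon)\ge\epsilon_0^2(1+x)^2(1-x)\ge\epsilon_0^2.$$

By Lemma 3.2, the probability that the event occurs with $\Delta\ge\epsilon$ is at most $\delta'$. In this case $b\le m$, so

$$\epsilon=\epsilon_0+544\eta\epsilon_0+130\epsilon_0^2=\sqrt{\frac{K_0}{2m}}+O\Big(\sqrt{\frac bm}+\frac{K_0}m\Big).$$

Since $K_0\le K+1$ on the event, the theorem follows. ∎

### 3.3 Examples

#### 3.3.1 Boosting Stumps

Consider $d$ rounds of boosting with a fixed step size over $n$ real features. Each round chooses a feature and a sign freely. It then takes the smallest threshold in $[-\infty,\infty)$ that minimizes the weighted error. Up to normalization, the weights are determined by the earlier choices, so this step is greedy. We get $V=d$ and $K=d\ln(2nd)$.

The same bound holds if each round builds its $n$ features from the earlier thresholds, using for example $\sin(c_1x)$. The set of possible outputs can then have infinite VC dimension.

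#### 3.3.2 Ties

Some rule for ties is necessary. An algorithm free to pick any optimal threshold can encode the sample in its digits (compare [SZ20]).

Ties matter even when all the predicates are distinct. Split the instance space into $m$ equally likely blocks, let the choices be their indicators, and take $w=-1$. This class has VC dimension 1. With probability tending to 1, at least $m/3$ blocks are empty and tie for the best score. Let each leaf predict using its own independent random sign feature. Breaking the tie in favor of the lowest empirical error gives $\Delta$ of order $\sqrt{\ln m/m}$.

#### 3.3.3 The Realizable Case

The charge (1) does not give a realizable bound of order $(K+V)/m$. Take $\lceil2m/\ln m\rceil$ equally likely blocks and make every label negative. Let the algorithm output the indicator of the first block with the fewest examples. With probability tending to 1 this block is empty. The output then has empirical error zero and true error about $\ln m/(2m)$, although $V=1$ and $K=0$.

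## 4 Matching Lower Bounds

Fix positive integers $V_1,\dots,V_d$, and consider algorithms with $d$ greedy steps of dimensions at most $V_1,\dots,V_d$. Let $V$ and $K$ be as in (1), and put

$$L_i=\ln\frac{eV}{V_i},\qquad W=\sum_iV_iL_i=K+V.$$

In both constructions the label $y\in\{\pm1\}$ is uniform and independent of the instance. Every hypothesis has true error $1/2$, so $\Delta=\frac1{2m}\sum_jy_jh(x_j)$. All penalties are zero.

### 4.1 The Leading Constant

The first construction turns the calculation of Section 2.1 into an algorithm. Step $i$ overfits on its own share $u_i$ of the instance space.

**Theorem 4.1** *(Block Lower Bound) There is an absolute constant $C$ such that, for every $V_1,\dots,V_d$, some distribution and some algorithm with greedy steps of at most these dimensions satisfy*

$$\lim_{m\to\infty}\sqrt m\,\mathbf E\Delta\ \ge\ \sqrt{K/2}-C\sqrt V.$$

**Proof.** An instance consists of a uniform $t\in[0,1]$ and independent uniform signs $s_0,\dots,s_d$. Set

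$$\gamma=\tfrac12\sqrt{V/W},\qquad u_i=(1-\gamma)V_iL_i/W,\qquad N_i=\lceil\gamma/u_i\rceil.$$

Step $i$ will claim a subset of $[0,1]$ of measure $u_i$. Before this step, the unclaimed part has measure at least $\gamma+u_i\ge N_iu_i$. Cut from it $V_i$ groups of $N_i$ blocks, all disjoint and each of measure $u_i/V_i$.

A choice claims one block from each group, and its predicate tests whether $t$ lies in their union. No two points in the same group can be shattered, and points outside all groups are never covered. So the VC dimension is at most $V_i$. Use the weight $ys_i$ and any fixed order. The final hypothesis predicts $s_i$ on the blocks claimed at step $i$, and $s_0$ elsewhere.

Condition on the values of $t$ in the sample and on the weights used before step $i$. The block scores at step $i$ are then independent sums of fair signs. The tree is finite and does not depend on $m$, so the fraction of examples in each block converges to its measure. The scores divided by $\sqrt m$ have bounded second moments, and the part of the hypothesis using $s_0$ contributes mean zero. The central limit theorem therefore gives

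$$\lim_{m\to\infty}\sqrt m\,\mathbf E\Delta=\frac12\sum_i\sqrt{u_iV_i}\;G(N_i),$$

where $G(N)$ is the expected maximum of $N$ independent standard normal variables. We have the standard estimate $G(N)\ge\sqrt{2\ln N}-O(1)$, and Cauchy–Schwarz gives $\sum_i\sqrt{u_iV_i}\le\sqrt V$. It remains to show that $\sum_i\sqrt{u_iV_i\ln N_i}\ge\sqrt W-O(\sqrt V)$.

Put $b_i=1+\ln L_i+\ln(1/\gamma)\ge0$. Since $N_i\ge\gamma V/(V_iL_i)$, we have $\ln N_i\ge\max\{0,L_i-b_i\}$. Hence $\sqrt{L_i\ln N_i}\ge L_i-b_i$. By Jensen's inequality,

$$\sum_iV_ib_i\le V\Big(2+\frac32\ln\frac WV\Big)\le3\sqrt{VW}.$$

Consequently

$$\sum_i\sqrt{u_iV_i\ln N_i}\ \ge\ \sqrt{\frac{1-\gamma}W}\,\big(W-3\sqrt{VW}\big)\ \ge\ \sqrt W-\frac72\sqrt V.\qquad∎$$

### 4.2 Real Thresholds

The block construction offers each step many unrelated alternatives. One might hope that ordered choices such as thresholds are cheaper. Up to a constant factor they are not, even when all the choice sets are fixed in advance. The examples just beyond an optimal threshold are slightly biased at every scale, and the biases from different steps can be combined.

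**Lemma 4.2** *Take $n\sim\mathrm{Bin}(m,q)$ independent uniform points in $(0,1)$, with independent fair signs. Let $c\in[0,1]$ be the smallest maximizer of the sum of the signs in $[0,c]$. Let $r\le1$ satisfy $mqr\ge1$. Then the expected number of points in $(c,c+r]$ is at most $mqr$, and the expected sum of their signs is at most $-\sqrt{mqr}/8$.*

**Proof.** Reading the signs from left to right gives a simple random walk $S_0,\dots,S_n$. Given $n$, it is independent of the positions. Let $\tau$ be its first maximizer, and let $R$ count the points in $(c,c+r]$.

Uniform spacings are exchangeable. So given $n$ and $\tau$, the count $R$ has the law of $\min(n-\tau,B)$ with $B\sim\mathrm{Bin}(n,r)$. This proves the first claim.

By time reversal, $\Pr[\tau\le n/2\mid n]\ge1/2$, and on that event $\min(n-\tau,B)\ge B/2$. Unconditionally, $B$ is binomial with mean $\beta=mqr\ge1$, so $\mathbf EB^2\le2\beta^2$. Hölder's inequality gives $\mathbf E\sqrt B\ge\beta^{3/2}/\sqrt{\mathbf EB^2}\ge\sqrt{\beta/2}$. Thus $\mathbf E\sqrt R\ge\sqrt\beta/4$.

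Given $n,\tau,R$, the process $S_\tau-S_{\tau+k}$ is a simple random walk conditioned to stay nonnegative for $n-\tau$ steps. We claim that its mean at time $k$ is at least $\sqrt k/2$ for $1\le k\le n-\tau$.

An unconditioned walk stays nonnegative for $k$ steps with probability

$$p_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\min\{1/2,\ k^{-1/2}\}.$$

By optional stopping at $-1$, its mean at time $k$ given this event is $1/p_k-1\ge\sqrt k/2$. Requiring it to stay nonnegative for longer reweights its position at time $k$ by a nondecreasing function, which cannot lower the mean. This proves the claim. Taking $k=R$ finishes the proof. ∎

**Theorem 4.3** *(Threshold Lower Bound) For every $V_1,\dots,V_d$ and every $m\ge K+V$, there are a distribution and an algorithm with*

$$\mathbf E\Delta\ \ge\ \frac1{100}\sqrt{\frac{K+V}m}.$$

*Step $i$ of the algorithm greedily fits $V_i$ real thresholds, and does not depend on the other steps.*

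**Proof.** An instance contains, for each $i$, a bin $b_i\in\{1,\dots,V_i\}$, a position $t_i\in(0,1)$ and a sign $s_i$. It also contains a number $\xi\in[-1,1]$. All of these are uniform and independent.

Step $i$ chooses a threshold $c_{i,b}\in[0,1]$ for each bin $b$. Its predicate is $1[t_i\le c_{i,b_i}]$, its weight is $ys_i$, and its order is lexicographic. The VC dimension is $V_i$, and each threshold is the smallest maximizer in its bin.

Let $D_i=t_i-c_{i,b_i}$ and $u_i=V_i/V$. Define

$$\psi_i(x)=\sqrt{\frac{V_i}W}\;\frac{1[D_i>0]}{\sqrt{\max(D_i,u_i)}}\ \in[0,1].$$

In the expectations below, $(x,y)$ is the first training example. By exchangeability and Lemma 4.2 with $q=1/V_i$, every $r\in[u_i,1]$ satisfies

$$\Pr[0<D_i\le r]\le r,\qquad\mathbf E\big[-ys_i\,1[0<D_i\le r]\big]\ge\frac18\sqrt{\frac{V_ir}m}.$$

For $0<D\le1$ and $p>0$,

$$\max(D,u_i)^{-p}=1+\int_{u_i}^1p\,r^{-p-1}\,1[D\le r]\,dr.$$

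Using $p=1$ and $p=1/2$, we obtain

$$\mathbf E\psi_i^2\le\frac{V_iL_i}W,\qquad\mathbf E[-ys_i\psi_i]\ge\frac{V_iL_i}{16\sqrt{Wm}}. \tag{6}$$

To combine these correlations, let $\mathrm i=\sqrt{-1}$, take a parameter $\kappa\in[0,1/2]$, and set

$$F(x)=\operatorname{Im}\prod_{i=1}^d\Big(\sqrt{1-\kappa^2\psi_i^2}-\mathrm i\,\kappa s_i\psi_i\Big)\in[-1,1].$$

The final hypothesis predicts $+1$ exactly when $\xi\le F(x)$. Then $2\,\mathbf E\Delta=\mathbf E[yF(x)]$.

Multiplying $F$ by $y$ replaces each $s_i$ in the product by $ys_i$. The $i$-th factor then depends only on the triples $(b_i,t_i,ys_i)$ of the training examples, so the factors are independent. Hence

$$2\,\mathbf E\Delta=\operatorname{Im}\prod_i\zeta_i,\qquad\zeta_i=\mathbf E\sqrt{1-\kappa^2\psi_i^2}+\mathrm i\,\kappa\,\mathbf E[-ys_i\psi_i].$$

By (6), $\prod_i|\zeta_i|\ge\prod_i(1-\kappa^2\mathbf E\psi_i^2)\ge1-\kappa^2\ge3/4$. Each $\zeta_i$ lies in the first quadrant of the unit disk, so $\arg\zeta_i\ge\operatorname{Im}\zeta_i$.

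The sum $\sum_i\arg\zeta_i$ is continuous in $\kappa$ and vanishes at $\kappa=0$. By (6), at $\kappa=1/2$ it is at least $\alpha=\frac1{32}\sqrt{W/m}$. Fix $\kappa$ so that the sum equals $\alpha$. Since $\alpha\le1/32$,

$$\mathbf E\Delta\ge\frac38\sin\alpha\ge\frac1{100}\sqrt{W/m}.\qquad∎$$

Integrating the tail in Theorem 3.3 gives $\mathbf E\Delta\le\sqrt{K/2m}+O(\sqrt{V/m}+K/m)$ for the algorithms of this section. We can now identify the worst case.

**Corollary 4.4** *Let $\Delta^*_m$ be the supremum of $\mathbf E\Delta$ over all distributions and all algorithms consisting of $d$ greedy steps of dimensions at most $V_1,\dots,V_d$. Then*

$$\Delta^*_m=\Theta\left(\sqrt{\frac1m\sum_iV_i\ln\frac{eV}{V_i}}\right)\qquad\text{for all }m\ge K+V.$$

*Moreover, every limit point of $\sqrt m\,\Delta^*_m$ as $m\to\infty$ is within $O(\sqrt V)$ of $\sqrt{K/2}$. All implied constants are absolute.*

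## 5 Comparison with Earlier Work

Cummings et al. [CLNRW16] show that adaptively composed compression learners of total size $k$ overfit by $O(\sqrt{k\ln(m/\delta)/m})$, whatever is done with their outputs. For general compression schemes a logarithm is necessary [HK19]. It can be removed for *stable* schemes [BHMZ20, HK21], but an exact minimizer on noisy data need not have a small stable compression set. Nor would a guarantee for each step separately suffice, since guarantees against arbitrary postprocessing do not compose in general [NSSSU18].

Steinke and Zakynthinou [SZ20] break ties by a fixed order and bound the conditional mutual information of an empirical minimizer by $V\ln m+2$. They also give a variant of this measure that composes adaptively. We take the tie-breaking rule and the view through paired examples from their work. Hanneke and Wang [HW26] remove the logarithm for another variant of the measure, for a particular learner in the realizable case.

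In our model, the counting argument of [SZ20] leaves at most $(2em/V_i)^{V_i}$ reachable children at a greedy node once the pairs are fixed. For $m\ge V$, the resulting total charge is

$$\sum_iV_i\ln\frac{2em}{V_i}=\sum_iV_i\ln\frac V{V_i}+V\ln\frac{2em}V.$$

Theorem 3.3 removes the logarithm from the second term, and Section 4 shows that the first term must stay.

A factor $d\ln d$ is familiar from the VC dimension of $d$-fold unions [BEHW89, EA07]. There, changing a component slightly changes the hypothesis slightly, so ordinary chaining [Dud78] applies. A choice tree has no such continuity, and the Box Lemma is what permits chaining in Section 3.2. Its condition (2) is a relative of the pairwise condition that characterizes unique sink orientations [SW01]. The aggregation of weak correlations in Theorem 4.3 is in the spirit of the boosting attack in [BH15].

## 6 Conclusion

For greedy steps over VC classes, the agnostic Microchoice bound extends to continuous choice sets by replacing $\ln|C_i|$ with $V_i\ln(V/V_i)$. The algorithm can still compute its bound from its own path. For purely greedy algorithms, the worst-case rate is determined up to a constant factor. The leading constant is also determined when $K/V$ is large and $m\to\infty$.

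The constants in our lower-order terms are large, and would need to be reduced for practical use. We have not treated the query-tree pruning of the Adaptive Microchoice bound. The proof also relies on exact maximization of an additive score. Does the same charge hold for thresholds chosen by a nonlinear criterion such as information gain?
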